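# A Depth Threshold for Learning Affine Constraints by Random Interpolation in Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an overparameterized network that fits its data obeys a constraint shared by the labels, such as probability normalization, at new inputs. Qi and Tan showed, under regularity and connectivity assumptions, that the parameters which do so form a null subset of the interpolating manifold. We prove that a randomly chosen fit behaves in the opposite way once the network is deep enough. Draw Gaussian weights, condition on training error at most $\varepsilon$, and let $\varepsilon\to0$ with the architecture fixed. Suppose that the $m$ labels are generic in an affine subspace $V$ with $\dim V\le m-2$, that all widths exceed $m$, and that the inputs are in general position with nonnegative inner products (bias included). Then GELU networks with at least two hidden layers, and Swish, Mish and softplus networks with at least three, map the convex hull of the inputs to within $\varepsilon^{1-o(1)}$ of $V$, with probability tending to one. The same holds for the Bayesian posterior, for which we find the exact exponent of the violation on a larger half-space. These depths are optimal: for affinely independent inputs and large widths, the posterior violation does not vanish at smaller depths, nor at any depth for tanh or sigmoid. For ReLU networks with at least two hidden layers of width at least $m$ and generic data, the exactly constrained parameters have positive measure among the interpolants. This answers a question of Qi and Tan.

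**Keywords:** neural networks; inductive bias; constraint satisfaction; overparameterization; Bayesian posterior; large deviations

**MSC:** 68T07; 60F10; 62F15

## 1. Introduction

Many prediction problems come with an exact law that the outputs must obey. Probabilities add up to one, and so do the mass fractions in a mixture. Such laws are usually built into the last layer of the network. Could the network instead acquire them from the data?

Take normalization as the example. Every label lies in the hyperplane $V=\{y:\sum_j y_j=1\}$, so a network that fits the data is normalized at the $m$ training inputs. If its last hidden layer has more than $m$ units, many read-out directions are invisible on the data and can destroy normalization elsewhere. Qi and Tan [1] formalized this obstruction for real-analytic activations and concluded that an architectural bias is necessary. They left two main questions open: whether implicit regularization can enforce a constraint approximately, and whether their measure-zero theorem extends to ReLU.

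We study what the act of fitting does on its own. Draw the weights from a Gaussian initialization and condition on training error at most $\varepsilon$. A smoothed version of this law is the Bayesian posterior, which is also the equilibrium of noisy gradient descent. As $\varepsilon\to0$, the outcome depends on the number $L$ of hidden layers.

| Activation | Violation tends to zero | Violation persists |
|---|---|---|
| GELU | $L\ge2$ | $L=1$ |
| Swish, Mish, softplus | $L\ge3$ | $L\le2$ |
| tanh, sigmoid | none | all $L$ |

The middle column holds for almost all labels in an affine subspace $V$ of dimension $d\le m-2$, at all widths greater than $m$. It requires that any $d+2$ inputs be affinely independent and that the inputs, with the bias coordinate, have nonnegative inner products. The last column holds for the posterior, with affinely independent inputs and large widths.

Above the threshold, the violation on the convex hull of the inputs is as small as the training error, up to a factor $\varepsilon^{o(1)}$. If this hull contains the origin, the same is true on every compact set. The labels may be pure noise inside $V$, and neither the architecture nor the prior knows $V$.

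The mechanism is saturation. Suppose the activation decays like $e^{-a|t|^q}$ as $t\to-\infty$. Silencing a unit to precision $\varepsilon$ takes a preactivation of order $-(\log1/\varepsilon)^{1/q}$. A network with $L$ hidden layers produces one with probability about $\exp(-C(\log1/\varepsilon)^{2/(qL)})$. When $qL>2$, this costs less than any power of $\varepsilon$, while silencing all but $d$ units of the last hidden layer gains a power of $\varepsilon$. We show that this mechanism dominates all others, and we solve the resulting large deviation problem to determine what happens away from the data.

Our contributions are: (1) a learnability theorem for affine constraints, with the exact exponent of the violation (Theorem 1); (2) the optimality of its depth condition (Theorem 2); and (3) a negative answer to the ReLU question, together with a local result for piecewise affine constraints and finite symmetries (Theorems 3 and 4). Section 2 reviews earlier work and Section 3 collects the tools. The results are proved in Section 4, and Section 5 examines their scope.

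## 2. Related Work

Cooper [2] showed that for generic labels the set of interpolating parameters is a manifold of the expected dimension, if it is nonempty. Qi and Tan [1] work on this manifold and use the identity theorem to prove that exact constraint satisfaction is a null event. Beucler et al. [3] compare architectural and penalized constraints experimentally. These works do not estimate the violation of a typical approximate fit.

Random interpolants have been studied as a model of training [4,5]. Buzaglo et al. [6] proved that they generalize when a narrow teacher produces the labels, because narrow solutions occupy much of the parameter space. Our setting has no teacher. That singular fits can dominate a posterior is the central idea of Watanabe's singular learning theory [7]. The closest result is that of Nagayasu and Watanabe [8], who bound the free energy of deep ReLU networks by switching off surplus units on an open set of parameters. We use their construction in Section 4.6. An analytic unit cannot be switched off on an open set, and in Theorem 1 the posterior leaves every compact set.

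In the infinite-width limit the posterior is a Gaussian process [9,10]. When its kernel is strictly positive definite, it has positive variance at new inputs even without noise, and so violates every affine equality constraint. Other analyses treat noiseless deep linear networks [11], shaped networks with depth proportional to width [12], and large deviations in the width [13]. We keep a nonlinear architecture fixed and send the noise to zero. To our knowledge, the resulting depth threshold is new.

Two ingredients have known antecedents. Vladimirova et al. [14] showed that the prior tails of a unit become heavier with depth. The alignment argument in Lemma 4 is a one-class relative of results on deep linear networks [15] and on ReLU networks with orthogonally separable data [16].

## 3. Preliminaries

### 3.1. Networks and Random Interpolants

Fix widths $N_1,\dots,N_L$ and positive scales $\alpha_\ell,\beta_\ell$ for $0\le\ell\le L$. The network $f_\theta:\mathbb R^n\to\mathbb R^k$ is defined by

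$$z^0(x)=(\alpha_0x,\beta_0),\qquad u^\ell=W_\ell z^{\ell-1},\qquad z^\ell=(\alpha_\ell\sigma(u^\ell),\beta_\ell),\qquad f_\theta=W_{L+1}z^L. \tag{1}$$

The last column of each matrix holds the biases. Write $\theta=(W_1,\dots,W_{L+1})\in\mathbb R^p$ and $\omega=(W_1,\dots,W_L)$. Let $\gamma$ be the standard Gaussian measure. The scales allow any layerwise variances, including the usual $1/\text{fan-in}$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $s_r$ for the $r$-th largest singular value, and $t_+=\max(t,0)$.

Given data $(x_i,y_i)_{i=1}^m$, let $Z^\ell$ have columns $z^\ell(x_i)$ and let $Y$ have columns $y_i$. Put $Z=Z^L$, $F(\theta)=W_{L+1}Z$ and $\mathcal L=\frac12|F-Y|^2$. We consider two probability measures:

$$\nu_\varepsilon=\gamma\big(\,\cdot\;\big|\;|F-Y|\le\varepsilon\big),\qquad \mu_\varepsilon\propto e^{-\mathcal L/\varepsilon^2}\gamma. \tag{2}$$

The second is the Bayesian posterior at noise level $\varepsilon$. Under $\mu_\varepsilon$ and given $\omega$, each row of $W_{L+1}$ is Gaussian with covariance

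$$\Sigma=(\mathrm{Id}+\varepsilon^{-2}ZZ^\top)^{-1}. \tag{3}$$

The constraint is an affine subspace $V\subset\mathbb R^k$ of dimension $d$, with $1\le d<k$, that contains all the labels. The *violation* is $v_\theta(x)=\operatorname{dist}(f_\theta(x),V)$.

Rotating the outputs preserves $\gamma$, so we take $V=\mathbb R^d\times\{y^\circ\}$. Let $Y'$ and $A$ be the first $d$ rows of $Y$ and $W_{L+1}$. Let $B$ be the remaining rows of $W_{L+1}$, and let $B_0=(0,\,y^\circ/\beta_L)$. Then

$$|F-Y|^2=|AZ-Y'|^2+|(B-B_0)Z|^2,\qquad v_\theta(x)=|(B-B_0)z^L(x)|. \tag{4}$$

We put

$$D=md+(k-d)(d+1).$$

If $m\ge d+2$, then $D$ is smaller than the number $mk$ of interpolation equations.

### 3.2. Activation Tails and Anti-Concentration

**Definition 1** (Tail Order)**.** A real-analytic function $\sigma:\mathbb R\to\mathbb R$ has *tail order* $q>0$ if $\sigma(t)-t_+$ is bounded, $\liminf_{t\to+\infty}\sigma'(t)>0$, and for some $a>0$,

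$$\log|\sigma(t)|\sim\log|\sigma'(t)|\sim-a|t|^q\qquad(t\to-\infty).$$

Swish, Mish and softplus have tail order 1. GELU has tail order 2, and its usual tanh approximation has tail order 3.

**Lemma 1.** *Let $\sigma$ have tail order $q$, and let $a'>a$. There are $C$ and $\rho\in(0,1]$ such that, for all $r\ge0$, $v\in\mathbb R$ and $\Delta\in(0,1]$,*

$$\operatorname{Leb}\{t\ge-r:|\sigma(t)-v|\le\Delta\}\le C\Delta^\rho+2\Delta e^{a'r^q}.$$

**Proof.** Choose $T_0$ so that $\sigma'\ge1/T_0$ on $[T_0,\infty)$ and $|\sigma'(t)|\ge e^{-a'|t|^q}$ on $(-\infty,-T_0]$. The function is monotone on each half-line, so they contribute at most $2T_0\Delta$ and $2\Delta e^{a'r^q}$.

Near each point of $[-T_0,T_0]$ we have $\sigma=\text{const}\pm s^j$ in an analytic coordinate $s$, for some $j\ge1$. Such a neighborhood contributes $O(\Delta^{1/j})$, uniformly in $v$. Finitely many of them cover the interval. □

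We use the following fact repeatedly. Let $z_1,\dots,z_r$ be the columns of a matrix with $s_r\ge s>0$, and let $g$ be a standard Gaussian vector. Given the other products $g\cdot z_{i'}$, the product $g\cdot z_i$ is Gaussian. Its standard deviation is the distance from $z_i$ to the span of the other columns, so its conditional density is at most $1/s$.

**Lemma 2.** *Let $\sigma$ have tail order $q$, and let $r\ge1$. There is $\kappa=\kappa(\sigma,r)\in(0,1)$ such that the following holds for each $\alpha>0$ and all sufficiently small $t$. Suppose $s_r(z_1,\dots,z_r)\ge t^\kappa$, let $g_1,\dots,g_r$ be independent standard Gaussian vectors, and put $G_{ji}=\alpha\sigma(g_j\cdot z_i)$. Then*

$$\Pr\Big(s_r(G)\le t\ \text{ and }\ g_j\cdot z_i\ge-\kappa(\log1/t)^{1/q}\text{ for all }i,j\Big)\le t^\kappa.$$

**Proof.** If $s_r(G)\le t$, some row $j$ is within $\sqrt r\,t$ of the span of the others. Choose a unit vector orthogonal to those other rows, and a coordinate $i$ in which it has modulus at least $1/\sqrt r$. Then $G_{ji}$ is within $rt$ of a number determined by the other entries of $G$. By the preceding fact and Lemma 1 with $a'=2a$, the probability is at most

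$$r\,t^{-\kappa}\big(C(rt/\alpha)^\rho+2(rt/\alpha)\,t^{-2a\kappa^q}\big).$$

It suffices to choose $\kappa$ with $2\kappa<\min(\rho,1-2a\kappa^q)$. □

The next lemma is standard; see [17].

**Lemma 3.** *Let $\sigma$ be real-analytic and not a polynomial. For $r$ distinct inputs and widths at least $r$, the feature vectors in every hidden layer are linearly independent for almost every $\omega$.*

**Proof.** Suppose the feature vectors $z_1,\dots,z_r$ of one layer are distinct. Choose a linear functional taking distinct values $t_i$ on them. If $\sum_i\xi_i\sigma(g\cdot z_i)=0$ for all $g$, then $\sum_i\xi_i\sigma(st_i+b)=0$ for all $s,b$. Differentiating at $s=0$ gives $\sigma^{(j)}(b)\sum_i\xi_it_i^j=0$ for every $j$, so $\xi=0$. Hence $\det(\sigma(g_j\cdot z_i))$ is a nonzero analytic function of $g_1,\dots,g_r$, and it vanishes only on a null set. Induction over the layers completes the proof. □

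## 4. Constraint Learnability

Sections 4.1–4.4 use the following assumptions.

**Assumption 1** (Architecture)**.** *The activation has tail order $q$, with $L\ge2$ and $qL>2$. Every hidden layer has at least $m+1$ units.*

**Assumption 2** (Inputs)**.** *We have $m\ge d+2$, any $d+2$ inputs are affinely independent, and $z^0(x_i)\cdot z^0(x_j)\ge0$ for all $i,j$.*

Affine independence is generic when $n\ge d+1$. The sign condition holds if the inputs have nonnegative coordinates, and also if they lie in the ball $|x|\le\beta_0/\alpha_0$.

Let $x_*$ be the point of the convex hull of the inputs nearest to the origin. Define

$$\lambda(x)=\frac{z^0(x_*)\cdot z^0(x)}{|z^0(x_*)|^2}=\frac{\alpha_0^2\,x_*\cdot x+\beta_0^2}{\alpha_0^2|x_*|^2+\beta_0^2},\qquad \chi(x)=\min\{1,\lambda(x)_+^q\}. \tag{5}$$

We will show that the violation is $\varepsilon^{\chi(x)+o(1)}$ where $\lambda(x)>0$. On the convex hull $\lambda\ge1$, so $\chi=1$ there. If the hull contains the origin, then $\chi\equiv1$ on $\mathbb R^n$. In the two examples above, $\chi$ is positive on the whole orthant or the whole ball, respectively.

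The relevant scales are

$$\tau=\lceil\log1/\varepsilon\rceil,\qquad R=(\tau/a)^{1/q},\qquad S=R^{2/L},\qquad\delta=\tau^2e^{-\tau}.$$

Since $qL>2$, we have $\log\tau\ll S\ll\tau$. The constants $c,C>0$ do not depend on $\varepsilon$ and may change from line to line.

### 4.1. The Cheapest Way to Silence a Layer

Define a homogeneous ReLU network by

$$\zeta^0=z^0,\qquad\zeta^\ell=\big(\alpha_\ell(W_\ell\zeta^{\ell-1})_+,\,0\big),\qquad U(\omega;x)=W_L\zeta^{L-1}(x).$$

Because $\sigma(t)-t_+$ is bounded, induction on the layer gives

$$|u^\ell(x)|+|z^\ell(x)|\le C(1+|\omega|)^\ell,\qquad \lim_{t\to\infty}t^{-L}u^L(t\omega;x)=U(\omega;x). \tag{6}$$

The bound is uniform for bounded $x$, and the limit is uniform for bounded $(\omega,x)$. Put

$$I=\frac L2\left(\frac{N_L-d}{\alpha_1^2\cdots\alpha_{L-1}^2\,|z^0(x_*)|^2}\right)^{1/L}.$$

**Lemma 4.** *Let $J$ be a set of $N_L-d$ units of layer $L$. If $U_j(\omega;x_i)\le-1$ for all $j\in J$ and all $i$, then $|\omega|^2/2\ge I$. If moreover $|\omega|^2/2=I$, then*

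$$U_j(\omega;x)=-\lambda(x)_+\qquad\text{for all }j\in J,\ x\in\mathbb R^n.$$

*Equality is attained by some $\omega^*$ whose only nonzero rows are the first rows of $W_1,\dots,W_{L-1}$ and the rows $J$ of $W_L$.*

**Proof.** Write $x_*=\sum_i\pi_ix_i$ as a convex combination, and put $H^\ell=\sum_i\pi_i\zeta^\ell(x_i)$. In each layer the vectors $\zeta^\ell(x_i)$ have nonnegative inner products. For $\ell=0$ this is Assumption 2, and for $\ell\ge1$ their entries are nonnegative.

Let $g$ be a row of $W_\ell$ with $\ell<L$. Split $H^{\ell-1}=H'+H''$, where $H'$ collects the terms with $g\cdot\zeta^{\ell-1}(x_i)>0$. Then $|H^{\ell-1}|^2\ge|H'|^2+|H''|^2$, so

$$\sum_i\pi_i\big(g\cdot\zeta^{\ell-1}(x_i)\big)_+=g\cdot H'\le|g|\,|H^{\ell-1}|. \tag{7}$$

If $H^{\ell-1}\ne0$, equality forces $g$ to be a nonnegative multiple of $H^{\ell-1}$. Summing squares over the rows gives $|H^\ell|\le\alpha_\ell|W_\ell||H^{\ell-1}|$. Since $(W_LH^{L-1})_j\le-1$ for $j\in J$,

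$$\sqrt{N_L-d}\le|W_LH^{L-1}|\le\alpha_1\cdots\alpha_{L-1}|H^0|\prod_{\ell=1}^L|W_\ell|.$$

As $H^0=z^0(x_*)$, the arithmetic–geometric mean inequality yields $|\omega|^2/2\ge I$.

In the case of equality, $(W_LH^{L-1})_j=-1$ for $j\in J$, and every row of $W_1$ is a nonnegative multiple of $H^0$. Hence $\zeta^1(x)$ is $\lambda(x)_+$ times a fixed vector. By homogeneity the same is true of $\zeta^{L-1}(x)$. That fixed vector is $H^{L-1}$, because $\sum_i\pi_i\lambda(x_i)_+=\lambda(x_*)=1$. This proves the formula for $U_j$.

To attain equality, let $s=(2I/L)^{1/2}$. Give $W_1$ the first row $sH^0/|H^0|$. For $1<\ell<L$, give $W_\ell$ the entry $s$ in position $(1,1)$. Give $W_L$ the entries $-s/\sqrt{N_L-d}$ in positions $(j,1)$, $j\in J$. Set all other entries to zero. □

### 4.2. Mass of the Fitting Parameters

**Lemma 5** (Lower Bound)**.** *For any labels in $V$,*

$$\gamma(|F-Y|\le\varepsilon)\ge\exp\big(-D\tau-(I+o(1))S\big).$$

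**Proof.** Fix $\eta>0$ and let $t=(1+\eta)R^{1/L}$. Let $P=\{1,\dots,d\}$, and let $J$ consist of the other units of layer $L$. Delete the first unit from each of the layers $1,\dots,L-1$. By Lemma 3, the remaining layers have weights $\omega^\circ$ for which the features in layer $L-1$ have rank $m$.

In the full network, impose three conditions on disjoint sets of coordinates:

1. The first rows of $W_1,\dots,W_{L-1}$ and the rows $J$ of $W_L$ are within distance 1 of those of $t\omega^*$.
2. In $W_2,\dots,W_{L-1}$, the weights from the first unit to the other units have modulus at most $R^{-2}$.
3. The remaining entries of $W_1,\dots,W_{L-1}$ lie in a small fixed ball around $\omega^\circ$.

Together they have probability at least $\exp(-((1+\eta)^2I+o(1))S)$.

On the data, the first units have outputs $O(R)$, so they change the other units of layers $\ell<L$ by $O(1/R)$. Therefore $s_m(Z^{L-1})\ge c$ and $|Z^{L-1}|\le CR$. By (6), we also have $u^L_j(x_i)\le-(1+\eta)R$ for $j\in J$ and small $\varepsilon$. Thus the rows $J$ of $Z$ are $o(\varepsilon)$.

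It remains to fit the labels with the units $P$. Split the columns of $A$ as $(A_P,A_J,A_0)$, with $A_0$ the bias column. Require that $|A_J|\le1$ and that $(A_P,A_0)$ lie in a small fixed ball around $(\mathrm{Id},-b\mathbf 1)$. For a large constant $b$, the entries of

$$A_P^{-1}(Y'-\beta_LA_0\mathbf 1^\top)$$

lie in a fixed compact subset of $\alpha_L\sigma((T_0,\infty))$, where $\sigma'>0$ on $(T_0,\infty)$. Hence there is a ball of radius $c\varepsilon$, inside a fixed bounded set, of $d\times m$ preactivation matrices for the units $P$ that give $|AZ-Y'|\le\varepsilon/2$. Given the earlier layers, the rows of this matrix are independent centered Gaussians whose covariance has eigenvalues in $[c,CR^2]$. The ball therefore has probability at least $R^{-C}\varepsilon^{md}$.

Finally, require that the columns $J$ of $B-B_0$ have norm at most 1 and that its other $d+1$ columns have norm at most $c\varepsilon$. This has probability at least $c\,\varepsilon^{(k-d)(d+1)}$ and gives $|(B-B_0)Z|\le\varepsilon/2$. Multiply the probabilities and let $\eta\to0$. □

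By Lemma 5, both $\mu_\varepsilon$ and $\nu_\varepsilon$ have density at most

$$\exp\big(D\tau+(I+o(1))S\big)\,e^{-\mathcal L/\varepsilon^2} \tag{8}$$

with respect to $\gamma$. Now $\delta/\varepsilon\ge\tau^2/e$ and $\gamma(|\theta|>\tau)\le Ce^{-\tau^2/4}$. Both measures therefore give probability tending to one to

$$\mathcal A_\tau=\{|F-Y|\le\delta,\ |\theta|\le\tau\}.$$

Append the row $\mathbf 1^\top$ to $Y'$ to form $\hat Y$, and append the row $(0,\dots,0,1/\beta_L)$ to $A$ to form $\hat A$. For almost all labels, any $d+1$ columns of $\hat Y$ are independent, and we assume this from now on. A subscript $Q$ will select the columns in a set $Q$ of $d+1$ sample indices. On $\mathcal A_\tau$, for large $\tau$,

$$|\hat AZ-\hat Y|\le\delta,\qquad\text{and hence}\qquad s_{d+1}(Z_Q)\ge\tau^{-2}\ \text{ for every }Q. \tag{9}$$

**Lemma 6** (Upper Bound)**.** *Let $E_\tau$, $\tau\in\mathbb N$, be Borel sets of hidden weights that do not depend on $Y'$. Suppose that for some $\eta>0$ and all large $\tau$,*

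$$\int_{E_\tau}\min\{1,\delta/s_{d+2}(Z)\}\,d\gamma(\omega)\le e^{-(I+\eta)S}. \tag{10}$$

*Then for almost all labels, $\mu_\varepsilon(\omega\in E_\tau)\to0$ and $\nu_\varepsilon(\omega\in E_\tau)\to0$.*

**Proof.** Let $p_\tau(Y')$ be the $\gamma$-probability of the event

$$\omega\in E_\tau,\qquad s_{d+1}(Z)\ge\tau^{-2},\qquad|(B-B_0)Z|\le\delta,\qquad|AZ-Y'|\le\delta.$$

Integration over $Y'\in\mathbb R^{d\times m}$ replaces the last condition by a factor $C\delta^{md}$.

Given $\omega$, expand the rows of $B-B_0$ in the left singular vectors of $Z$. The coefficients are independent Gaussians of variance one. So the third condition has probability at most

$$\prod_{r=1}^{d+2}\min\{1,\delta/s_r(Z)\}^{k-d}\le(\delta\tau^2)^{(k-d)(d+1)}\min\{1,\delta/s_{d+2}(Z)\}.$$

Consequently $\int p_\tau\,dY'\le\tau^Ce^{-D\tau-(I+\eta)S}$. The set of $Y'$ on which $p_\tau$ exceeds $\tau^2$ times this bound has measure at most $\tau^{-2}$. By the Borel–Cantelli lemma, almost every $Y'$ lies in only finitely many of these sets.

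For such $Y'$ and large $\tau$, (9) gives $\gamma(\mathcal A_\tau\cap\{\omega\in E_\tau\})\le p_\tau(Y')$. The density bound (8) completes the proof. □

### 4.3. Low Rank Forces Saturation

Fix $\eta\in(0,1)$, and define

$$E^1_\tau=\{|\omega|^2/2>(I+\eta)S\},\qquad E^2_\tau=\{s_{d+2}(Z)>\delta e^{(I+1)S}\}.$$

Both sequences satisfy (10) with $\eta/2$ in place of $\eta$. For $E^1_\tau$ this is the Gaussian tail bound, and for $E^2_\tau$ it follows from the size of the integrand. A typical fit therefore has features that are nearly of rank $d+1$. We now show that this happens through saturation.

For a set $P$ of $d$ units of layer $L$, let $T$ be the submatrix of $Z$ formed by the rows $P$ and the constant row. Write $T_i$ for its $i$-th column. Put

$$\Delta=\delta e^{(I+2)S}=e^{-\tau+o(\tau)}.$$

**Lemma 7.** *For large $\tau$, if $\theta\in\mathcal A_\tau$ and $\omega\notin E^2_\tau$, there is a set $P$ of $d$ units such that for every $Q$,*

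$$|T_Q^{-1}|\le\tau^C,\qquad|Z-Z_QT_Q^{-1}T|\le\Delta.$$

**Proof.** The entries of $\hat A$ and $Z$ are at most $\tau^C$ in modulus. Fix one index set $Q_0$. By (9), $|\det(\hat AZ_{Q_0})|\ge c$. In the Cauchy–Binet expansion of this determinant, only sets of rows of $Z$ that contain the constant row contribute. Hence some $P$ has $|\det T_{Q_0}|\ge\tau^{-C}$, and so $s_{d+1}(T)\ge\tau^{-C}$.

Let $\delta'=\delta e^{(I+1)S}$. Choose $Z'$ of rank at most $d+1$ with $|Z-Z'|\le C\delta'$, and let $T'$ be its submatrix corresponding to $T$. Since $\delta'$ is exponentially small, $s_{d+1}(T')\ge\tau^{-C}$. The rows of $T'$ therefore span the row space of $Z'$, and $Z'=GT'$ with $|G|\le\tau^C$. Thus

$$Z=GT+O(\tau^C\delta').$$

Restricting to the columns $Q$ and using (9) gives $s_{d+1}(T_Q)\ge\tau^{-C}$. It follows that $G=Z_QT_Q^{-1}+O(\tau^C\delta')$. Finally, $\tau^C\delta'\le\Delta$ for large $\tau$. □

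Let $E^3_\tau$ consist of those $\omega\notin E^1_\tau$ for which there exist $P$, $Q$, a unit $j\notin P$ and an index $i\notin Q$ such that $T_Q$ is invertible and

$$u^L_j(x_i)\ge-(1-\eta)R,\qquad|Z_{ji}-Z_{jQ}T_Q^{-1}T_i|\le\Delta. \tag{11}$$

This event does not depend on the labels.

**Lemma 8.** *We have $\gamma(E^3_\tau)\le e^{-c\tau}$ for large $\tau$. In particular, $E^3_\tau$ satisfies (10).*

**Proof.** It suffices to treat fixed $P,Q,j,i$. Choose $a'>a$ with $a'(1-\eta)^q<a$. By Lemma 1 there is $c_0>0$ such that, for large $\tau$ and every $v$,

$$\operatorname{Leb}\{t\ge-(1-\eta)R:|\alpha_L\sigma(t)-v|\le\Delta\}\le e^{-2c_0\tau}. \tag{12}$$

Let $s^{(\ell)}$ be the smallest singular value of the $d+2$ columns $Q\cup\{i\}$ of $Z^\ell$. Take $\kappa$ from Lemma 2 with $r=d+2$, and put

$$t_\ell=\exp(-c_0\kappa^{L-1-\ell}\tau),\qquad0\le\ell\le L-1.$$

Then $t_{\ell-1}=t_\ell^\kappa$. By Assumption 2, $s^{(0)}\ge t_0$ for large $\tau$.

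Outside $E^1_\tau$, (6) bounds the preactivations on the data in layers $\ell<L$ by $CR^{(L-1)/L}=o(\tau^{1/q})$. Apply Lemma 2 to the first $d+2$ units of layer $\ell$, conditionally on the earlier layers. It gives

$$\gamma\big(\omega\notin E^1_\tau,\ s^{(\ell-1)}\ge t_{\ell-1},\ s^{(\ell)}<t_\ell\big)\le t_\ell^\kappa.$$

After discarding probability $e^{-c\tau}$, we may thus assume $s^{(L-1)}\ge e^{-c_0\tau}$.

Now condition on $W_1,\dots,W_{L-1}$, on the rows $P$ of $W_L$, and on $u^L_j(x_{i'})$ for $i'\in Q$. This determines $Z_{jQ}T_Q^{-1}T_i$, while $u^L_j(x_i)$ has conditional density at most $e^{c_0\tau}$. By (12), the conditional probability of (11) is at most $e^{-c_0\tau}$. □

### 4.4. The Exponent of the Violation

**Theorem 1** (Main Theorem)**.** *Under Assumptions 1 and 2, the following statements hold for almost every $(y_1,\dots,y_m)\in V^m$. Let $K\subset\mathbb R^n$ be compact, let $\eta>0$, and let $\varepsilon\to0$.*

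*(i) With probability tending to one under both $\nu_\varepsilon$ and $\mu_\varepsilon$, there is a set $P$ of $d$ units of the last hidden layer such that every other unit $j$ of that layer satisfies*

$$\sup_{x\in K}\big|u^L_j(x)/R+\lambda(x)_+\big|\le\eta.$$

*(ii) With probability tending to one under both measures,*

$$v_\theta(x)\le\varepsilon^{\chi(x)-\eta}\qquad\text{for all }x\in K.$$

*(iii) For every $x$ with $\lambda(x)>0$, the ratio $\log v_\theta(x)/\log\varepsilon$ tends to $\chi(x)$ in $\mu_\varepsilon$-probability.*

**Proof.** Enlarge $K$ to contain the inputs. Apply Lemma 6 to $E^1_\tau$, $E^2_\tau$ and $E^3_\tau$, for every rational value $\eta_1\in(0,1)$ of their parameter. This removes a single null set of labels. With probability tending to one, $\theta$ lies in $\mathcal A_\tau$ and avoids the three events. We work on this event and take $P$ from Lemma 7.

(i) For each index $i$, choose $Q$ not containing $i$. Lemma 7 gives the second inequality in (11) for every $j\notin P$, so the first must fail. Thus $u^L_j(x_i)<-(1-\eta_1)R$. By (6), the rescaled weights $\bar\omega=\omega/R^{1/L}$ satisfy

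$$|\bar\omega|^2/2\le I+\eta_1,\qquad U_j(\bar\omega;x_i)\le-1+2\eta_1\quad\text{for all }j\notin P\text{ and all }i.$$

For each of the finitely many $P$, these inequalities define compact sets that decrease, as $\eta_1\to0$, to the set of minimizers in Lemma 4. For small $\eta_1$ they therefore imply $|U_j(\bar\omega;x)+\lambda(x)_+|\le\eta/2$ on $K$. A second use of (6) proves (i).

(ii) Let $\eta_2>0$. By Definition 1 and part (i) with a sufficiently small tolerance,

$$|z^L_j(x)|\le\varepsilon^{\lambda(x)_+^q-\eta_2}\qquad\text{for all units }j\notin P\text{ and all }x\in K. \tag{13}$$

At the training inputs this is at most $\varepsilon^{1-\eta_2}$.

Let $\tilde B$ consist of the columns of $B-B_0$ belonging to $P$ and to the bias. Since $|(B-B_0)Z|\le\delta$ and $|\theta|\le\tau$, we obtain $|\tilde BT|\le\tau^C\varepsilon^{1-\eta_2}$. Lemma 7 then gives $|\tilde B|\le\tau^C\varepsilon^{1-\eta_2}$. By (4), (6) and (13),

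$$v_\theta(x)\le\tau^C\big(\varepsilon^{1-\eta_2}+\varepsilon^{\lambda(x)_+^q-\eta_2}\big)\qquad(x\in K).$$

Taking $\eta_2<\eta$ proves (ii).

(iii) Only the lower bound on $v_\theta(x)$ remains, and we may assume $x\in K$. Given $\omega$, the last coordinate of $f_\theta(x)$ is Gaussian. By (3) and the Cauchy–Schwarz inequality, its variance satisfies

$$z^L(x)^\top\Sigma\,z^L(x)\ge\frac{z^L_j(x)^2}{1+\varepsilon^{-2}\sum_iZ_{ji}^2}\qquad\text{for every row }j.$$

The constant row gives the bound $c\varepsilon^2$. Now take a unit $j\notin P$. Since $\lambda(x)>0$, the event in (i) with a small tolerance gives both (13) and $|z^L_j(x)|\ge\varepsilon^{\lambda(x)^q+\eta_2}$. This row gives the bound $c\,\varepsilon^{2\lambda(x)^q+4\eta_2}$.

The event in (i) depends only on $\omega$, and on it the standard deviation is at least $c\,\varepsilon^{\chi(x)+2\eta_2}$. The conditional probability that $v_\theta(x)\le\varepsilon^{\chi(x)+3\eta_2}$ is therefore $O(\varepsilon^{\eta_2})$. □

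**Corollary 1** (Noisy Gradient Descent)**.** *Under the hypotheses of Theorem 1, let $\theta_t$ solve*

$$d\theta_t=-\big(\nabla\mathcal L(\theta_t)+\varepsilon^2\theta_t\big)\,dt+\sqrt2\,\varepsilon\,d\mathcal B_t$$

*from any initial point, where $\mathcal B$ is Brownian motion. Then*

$$\lim_{\varepsilon\to0}\lim_{t\to\infty}\Pr\big(v_{\theta_t}(x)\le\varepsilon^{\chi(x)-\eta}\text{ for all }x\in K\big)=1.$$

**Proof.** Up to a change of time scale, this is the diffusion of the weighted manifold $(\mathbb R^p,\mu_\varepsilon)$. A geodesically complete weighted manifold of finite measure is stochastically complete [18, Chapter 11]. Hence the process does not explode and $\mu_\varepsilon$ is invariant. Its transition densities are strictly positive, so Doob's theorem [19, Theorem 4.2.1] gives $\Pr(\theta_t\in E)\to\mu_\varepsilon(E)$ for every Borel set $E$. Apply Theorem 1(ii). □

### 4.5. Sharpness of the Depth Threshold

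**Theorem 2.** *Suppose that $\sigma$ has tail order $q$ and $qL\le2$, or that $\sigma$ is tanh or the sigmoid and $L$ is arbitrary. Let the inputs be affinely independent, and let $\Lambda\ge1$ bound all $\alpha_\ell$ and $|z^0(x_i)|$. There is $N_*=N_*(\sigma,L,m,k,\Lambda)$ such that, if all widths are at least $N_*$, then for any labels in $V$ and any $x\notin\{x_1,\dots,x_m\}$,*

$$\lim_{t\to0}\ \limsup_{\varepsilon\to0}\ \mu_\varepsilon\big(v_\theta(x)\le t\big)=0.$$

**Proof.** We claim that for every $h>0$ and $\ell\le L$, sufficiently large widths ensure

$$\gamma\big(s_m(Z^\ell)\le t\big)=O(t^h)\qquad(t\to0). \tag{14}$$

For $\ell=0$ this follows from affine independence. For the induction step, first suppose that $\sigma$ has tail order $q$, and take $\kappa$ from Lemma 2 with $r=m$.

The induction hypothesis with exponent $h/\kappa$ lets us assume $s_m(Z^{\ell-1})\ge t^\kappa$. Since $e^{|\omega|^2/4}$ is $\gamma$-integrable, we may also assume $|\omega|^2\le4h\log1/t$. For small $t$, the bound $|\sigma(s)|\le|s|+C$ then gives

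$$\sum_i|u^\ell(x_i)|^2\le2m\Lambda^{2\ell}(4h\log1/t)^\ell.$$

Call a unit *saturated* if one of its preactivations on the data is below $-\kappa(\log1/t)^{1/q}$. Because $\ell\le2/q$, at most $N'=2m\Lambda^{2\ell}(4h)^\ell\kappa^{-2}$ units of layer $\ell$ are saturated. This number does not depend on the widths.

Choose at least $N'+\lceil h/\kappa\rceil$ disjoint blocks of $m$ units. If $s_m(Z^\ell)\le t$, then every block has smallest singular value at most $t$, and at least $\lceil h/\kappa\rceil$ blocks contain no saturated unit. The blocks are independent given the earlier layers. Lemma 2 and a union bound prove (14).

For tanh and the sigmoid, $\sigma'(s)\ge ce^{-2|s|}$. The proof of Lemma 2 therefore applies under the two-sided condition $|g_j\cdot z_i|\le\kappa\log1/t$. These activations are bounded, so all preactivations are $O(|\omega|)=O(\sqrt{\log1/t})$ and this condition holds for small $t$. Thus (14) holds in this case too.

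Taking $h=mk+1$ shows that $s_m(Z)^{-mk}$ is integrable. Under $\mu_\varepsilon$, the density of $\omega$ with respect to $\gamma$ is proportional to

$$\det(Z^\top Z+\varepsilon^2\mathrm{Id})^{-k/2}\exp\Big(-\tfrac12\operatorname{tr}Y(Z^\top Z+\varepsilon^2\mathrm{Id})^{-1}Y^\top\Big).$$

This is at most $s_m(Z)^{-mk}$ and has a positive limit almost everywhere. So the law of $\omega$ converges in total variation to an absolutely continuous law.

Let $\varrho(\omega)$ be the distance from $z^L(x)$ to the column space of $Z$. By Lemma 3, $\varrho>0$ almost everywhere once $N_*\ge m+1$. By (3), the last coordinate of $f_\theta(x)$ has conditional variance at least $\varrho^2$. Hence $\mu_\varepsilon(v_\theta(x)\le t)\le\int\min\{1,t/\varrho\}\,d\mu_\varepsilon$. Let $\varepsilon\to0$ and then $t\to0$. □

### 4.6. Extension to ReLU Networks

Now let $\sigma(t)=t_+$. Units can be silenced exactly, so we can work directly on

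$$M=F^{-1}(Y),\qquad M_{\rm good}=\{\theta\in M:f_\theta(\mathbb R^n)\subseteq V\}.$$

These sets are semialgebraic. As in [1], we equip $M$ with the Hausdorff measure of dimension $\dim M$.

We use two standard facts [20]. First, the boundary of a semialgebraic subset of $\mathbb R^n$ has dimension less than $n$. Second, a semialgebraic map $X\to X'$ has fibers of dimension at most $\dim X-\dim X'$ outside a subset of $X'$ of dimension less than $\dim X'$.

**Theorem 3.** *Consider a ReLU network with $L\ge2$ and all widths at least $m$, where $m\ge d+2$. For almost all inputs and almost all labels in $V$:*

*(i) $\dim M=p-D$, and $M_{\rm good}$ has positive measure in $M$;*

*(ii) gradient flow on $\mathcal L$ converges to a point of $M_{\rm good}$ from a nonempty open set of initial points;*

*(iii) almost every $\theta\in M$ satisfies the constraint exactly on a neighborhood of every training input.*

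**Proof.** Order the inputs by a linear functional that separates them. Choose the $j$-th unit of the first layer to have positive preactivation on $x_j,\dots,x_m$ and negative preactivation on the other inputs. The resulting matrix is triangular and invertible. Repeating this gives $\operatorname{rank}Z^{L-1}=m$, and we may arrange that no preactivation vanishes on the data.

In layer $L$, give every unit outside $P=\{1,\dots,d\}$ strictly negative weights and bias, as in [8]. These units vanish on all of $\mathbb R^n$. Take $A_P=\mathrm{Id}$, a sufficiently negative $A_0$, and $B=B_0$. Solve for the rows $P$ of $W_L$ so that the labels are fitted with positive preactivations. This defines $\theta^*\in M$.

On a small neighborhood $O$ of $\theta^*$, the loss is a polynomial and the units outside $P$ still vanish identically. The labels affinely span $V$, so $T$ has rank $d+1$ on $M\cap O$. Hence $M\cap O$ is defined by $\tilde B=0$ and by $md$ independent linear equations for the rows $P$ of $W_L$. It is a manifold of codimension $D$, and it lies in $M_{\rm good}$.

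Łojasiewicz's inequality [21] gives $|\nabla\mathcal L|\ge c\mathcal L^{b}$ near $\theta^*$, for some $b\in(0,1)$. While a trajectory stays in this neighborhood, its length is at most $C\mathcal L(\theta_0)^{1-b}$. A trajectory that starts close enough to $\theta^*$ therefore never leaves it and converges to a point of $M\cap O$. This proves (ii).

Next, let $X$ be the set of $(\theta,x_1,\dots,x_m)$ whose outputs lie in $V$, with any $d+1$ of them affinely independent. On $X$ we have $\operatorname{rank}Z\ge d+1$. Once the other variables are fixed, $B$ is confined to an affine space of codimension at least $(k-d)(d+1)$. Thus

$$\dim X\le p+mn-(k-d)(d+1).$$

Map $X$ to the space of inputs and labels, which has dimension $mn+md$. Almost every fiber has dimension at most $p-D$. Together with the construction above, this proves (i).

For (iii), let $\mathcal C_\theta=\{x:f_\theta(x)\in V\}$, and let $X_i\subset X$ be the subset on which $x_i$ lies on the boundary of $\mathcal C_\theta$. Apply the preceding count to the other $m-1\ge d+1$ inputs. The point $x_i$ adds at most $n-1$ dimensions, so

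$$\dim X_i\le p+mn-(k-d)(d+1)-1.$$

Almost every fiber of $X_i$ therefore has dimension less than $p-D$ and is null in $M$. □

The last count also applies to nonlinear constraints and to symmetries.

**Theorem 4.** *Consider either of the following constraints.*

*(a) The condition $f_\theta(x)\in\Gamma(\mathbb R^d)$, where $\Gamma:\mathbb R^d\to\mathbb R^k$ is continuous and piecewise affine, with finitely many pieces and $d$-dimensional image. The labels lie in this image, which carries $d$-dimensional Hausdorff measure.*

*(b) The condition $f_\theta(gx)=f_\theta(x)$ for all $g$ in a finite group $\mathcal G\subset GL_n(\mathbb R)$. The training set is $\{(gx_i,y_i):g\in\mathcal G,\ 1\le i\le m\}$, with $y_i\in\mathbb R^k$.*

*There are $L_0$ and $C_0$, depending only on the constraint, with the following property. For a ReLU network with $L\ge L_0$ and all widths at least $m+C_0$, and for almost all data, almost every $\theta\in M$ satisfies the constraint exactly on neighborhoods of at least $m-C_0$ of the points $x_1,\dots,x_m$.*

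**Proof.** In case (b), put $d=k$. We first show that $\dim M\ge p-md-C_0$. Recall that every continuous piecewise affine map with finitely many pieces is computed by a ReLU network [22].

In case (a), choose $t_i$ with $\Gamma(t_i)=y_i$. Place a network for $\Gamma$ in the final layers, and feed it from $d$ units of a layer $\ell_0\ge2$. Shift its biases so that these units need the positive outputs $t_i+b\mathbf 1$, with $b$ large. Silence all other units from layer $\ell_0$ onward, and give $Z^{\ell_0-1}$ rank $m$. These are open conditions. Fixing the weights of the copy of $\Gamma$ takes a number of equations that depends only on $\Gamma$. Prescribing the $d$ units takes $md$ more.

In case (b), use the invariant function $\varphi(x)=\max_{g\in\mathcal G}(gx)_1$. Its level sets are null, so the values $\varphi(x_i)$ are distinct for almost all inputs. Place in the initial layers a network ending in a single unit that equals $\varphi+b>0$ on the data. Silence the other units of those layers on the training set, which is an open condition. The later features now depend only on the orbit, and they have rank $m$ on an open set of weights. Fixing the copy of $\varphi$ takes a number of equations that depends only on $\mathcal G$. Fitting with $W_{L+1}$ takes $mk$ more.

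Let $\mathcal C_\theta$ be the set of inputs at which the constraint holds. For $\theta\in M$ it contains every $x_i$. The tuples $(\theta,x_1,\dots,x_m)$ with more than $C_0$ inputs on the boundary of $\mathcal C_\theta$ form a set of dimension at most $p+mn-C_0-1$. Each tuple determines its labels, and the data space has dimension $mn+md$. For almost all data, the exceptional parameters thus have dimension at most $p-md-C_0-1<\dim M$. □

## 5. Discussion

### 5.1. Inductive Bias in Practice

A hard layer for an affine constraint computes $d$ coordinates and maps them affinely into $V$. Theorem 1 says that, on the half-space $\lambda>0$, a typical accurate fit takes this form without being designed to. All but $d$ units of the last hidden layer fall silent, and the read-out of the remaining ones aligns with $V$. An architectural layer still gives exactness at every stage of training. Under our assumptions, however, it is not needed to make the violation on the convex hull comparable to the training error on a logarithmic scale.

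### 5.2. Implicit Regularization and Constraints

Theorem 1 is consistent with the conditional theorems of [1]. Hausdorff measure on $M$ does not record how many approximate fits lie near each part of $M$. By Theorem 1(i), those approximate fits concentrate at weights that diverge slowly as $\varepsilon\to0$.

The regularity hypothesis of [1] also needs care. Labels in $V$ form a null set, so Sard's theorem does not make them regular values of $F$. Under Assumptions 1 and 2 they never are. To see this, fit the labels with $d$ units as in Lemma 5, make the other units of layer $L$ constant, and take $B=B_0$. At this point of $M$, the derivative of $BZ$ has rank at most $(k-d)(d+1)<(k-d)m$.

### 5.3. Limitations

Theorem 1 concerns affine constraints, almost all labels, Gaussian priors and the limit $\varepsilon\to0$ at a fixed architecture. It does not say how small $\varepsilon$ must be, and the required accuracy may deteriorate quickly with the width. Discrete labels, such as one-hot vectors, lie in a null set and are not covered. The sign condition in Assumption 2 is what makes Lemma 4 explicit, and the exponent may differ without it.

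Corollary 1 describes equilibrium and gives no mixing time. We make no claim about deterministic gradient descent with analytic activations. Theorem 2 requires $m\le n+1$. This shows that the depth condition cannot be weakened in general, but it does not describe every data set below the threshold. The neighborhoods in Theorems 3 and 4 come with no lower bound on their size.

## 6. Conclusions

For random interpolants with the data and widths considered here, the learning of an affine constraint is governed by the depth and by the tail of the activation. When $L\ge2$ and $qL>2$, the network silences its surplus units and the posterior violation is $\varepsilon^{\chi(x)+o(1)}$ wherever $\chi(x)>0$. When $qL\le2$, sufficiently wide networks on affinely independent inputs retain a violation of order one. For deep ReLU networks the silencing is exact, and the measure-zero theorem fails.

Two questions remain: how long noisy training takes to reach this regime, and whether a comparable mechanism exists for curved constraints.
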